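# ON THE PRICE OF ACCELERATION IN THE IMPLICIT BIAS OF MOMENTUM FOR DIAGONAL LINEAR NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Momentum speeds up the training of diagonal linear networks, and it also changes the selected solution by shrinking the effective initialization. We ask whether the first effect can be had without the second. On an ill-conditioned regression problem, we show that a linear method with memory is described to leading order by its speed $h$ and by a lag $\alpha$, which multiplies its deviation from gradient flow. We determine, for every $h$, the exact infimum of $\alpha$ over all stable periodic heavy-ball schedules with nonnegative momentum. It is asymptotic to $(1-q_0^4)h^2/4\approx0.1293h^2$, where $q_0\operatorname{artanh}q_0=1$. A quadratic lower bound persists for every method that weights past gradients nonnegatively, with any number of buffers. For these methods, training in $T$ iterations at condition number $\kappa$ forces a change in the implicit bias of order at least $\kappa/T^2$. One step of negative momentum per period removes the obstruction.

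## 1 INTRODUCTION

Training an over-parameterized model means solving

$$\min_\beta L(\beta)$$

when there are many minimizers, and the one selected reflects the *implicit bias* of the algorithm. For diagonal linear networks, gradient flow (GF) minimizes a hyperbolic entropy whose scale $\xi$ is set by the initialization (Woodworth et al., 2020).

The paper *On the Role of Momentum in the Implicit Bias of Gradient Descent for Diagonal Linear Networks*, cited below as [RM], studies heavy-ball (HB) and Nesterov's method (NAG). After rescaling time, its model for both is

$$\alpha\ddot\beta+\dot\beta+\nabla L(\beta)=0 .$$

It finds an *initialization mitigation* effect: $\xi$ is replaced by $\xi\odot e^{-\alpha\phi}$, where $\phi$ integrates squared gradients. HB and NAG have different values of $\alpha$, so this coefficient depends on the design of the algorithm. A small learning rate makes it small, but also gives up the speed for which momentum is used. This suggests a question.

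**(Q):** *How small can the mitigation effect be for a stable method of a given speed?*

**Our contribution.** We work with the discrete algorithms and normalize the largest admissible curvature to 1. Constant-step gradient descent (GD) then has speed $h\le2$.

- A single coefficient $\alpha$ governs the limit point of every periodic linear method with memory, to first order in the inverse condition number. The learning rates need not be small (Theorem 1).
- Our main result is the exact infimum of $\alpha$ at each speed, over all periodic schedules of positive learning rates and nonnegative momentum factors (Theorem 2).
- Every method with nonnegative memory satisfies $\alpha\ge h^2/(8e)$, and $\alpha\ge h^2/8$ if its coefficients are constant (Theorem 3).
- With negative momentum, $\alpha=0$ is possible at every speed (Proposition 1). With nonnegative momentum, HB obeys a non-asymptotic mitigation bound even for aperiodic or adaptive schedules (Theorem 4).

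**Organization.** Section 2 defines the methods and the problem. Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

### RELATED WORKS

Besides [RM], Papazov et al. (2024) and Lyu et al. (2025) study the implicit bias of constant momentum on diagonal linear networks. Kovachki & Stuart (2021) and Ghosh et al. (2023) derive modified equations for momentum. Cattaneo & Shigida (2025) compute the first-order correction for general decaying memory, with small steps and a finite time horizon. Yi & You (2026) classify which conservation laws survive discrete steps exactly. These works analyze a given algorithm, whereas we optimize over algorithms under a stability constraint.

Step-size schedules have been designed for speed since Young (1953). See Goujaud et al. (2022) for cyclic HB, and Altschuler & Parrilo (2024) for the use of logarithmic potentials of step-size distributions. Tsai et al. (2026) show that fast GD schedules need large individual steps. Mohammadi et al. (2022) prove a trade-off between speed and noise amplification. The closest inequalities come from numerical analysis (Jeltsch & Nevanlinna, 1982; Repnikov et al., 2020), and we compare with them in the Appendix.

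## 2 PRELIMINARIES

**Notations.** The symbol $\odot$ is the element-wise product, and scalar functions act on vectors element-wise. Positive constants $c,C$ may change from line to line.

**Methods with memory.** A *method* keeps finitely many buffers $p_k$, starts from $p_0=0$, and iterates

$$p_{k+1}=\mathbf A_kp_k+\mathbf b_k\nabla L(\beta_k),\qquad \beta_{k+1}=\beta_k-\mathbf c_k^Tp_{k+1}. \tag{1}$$

The matrix $\mathbf A_k$ and the vectors $\mathbf b_k,\mathbf c_k$ act on the buffer index. They are periodic in $k$, with any period, and the product of the $\mathbf A_k$ over a period has spectral radius below 1. Unrolling (1) gives

$$\beta_{k+1}=\beta_k-\sum_{i=0}^kw_{k,i}\nabla L(\beta_i),\qquad |w_{k,i}|\le Ce^{-c(k-i)} .$$

An *HB schedule* is $p_{k+1}=\mu_kp_k+\eta_k\nabla L(\beta_k)$, $\beta_{k+1}=\beta_k-p_{k+1}$, with $\eta_k>0$. NAG, written at its gradient evaluation points, has the same $p_k$ and $\beta_{k+1}=\beta_k-\eta_k\nabla L(\beta_k)-\mu_{k+1}p_{k+1}$. It fits (1) with two buffers.

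**Definition 1.** *A method is **nonnegative** if all $w_{k,i}\ge0$. It is **stable** if, for every $\lambda\in(0,1)$, its one-period map on $(\beta,p)$ for the scalar loss $\lambda\beta^2/2$ has spectral radius below 1.*

**Speed and lag.** Put

$$\delta_k=\sum_iw_{k,i},\qquad t_k=\sum_{l<k}\delta_l,\qquad s_k=\frac{\delta_k^2}{2}+\sum_iw_{k,i}(t_k-t_i),\qquad S_T=\sum_{k<T}s_k .$$

The sequences $\delta_k$ and $s_k$ approach periodic sequences exponentially fast. Define the *speed* and the *lag* by

$$h=\lim_{T\to\infty}\frac{t_T}{T},\qquad \alpha=\lim_{T\to\infty}\frac{S_T}{t_T}.$$

We always assume $h>0$. Thus $h$ is the GF time covered per iteration, and $\alpha$ is the average age, in GF time, of the gradients being used. For constant $\eta$ and $\mu\in[0,1)$,

$$h=\frac{\eta}{1-\mu},\qquad \alpha_{\rm HB}=\frac{h(1+\mu)}{2(1-\mu)},\qquad \alpha_{\rm NAG}=\frac{h(1-\mu+2\mu^2)}{2(1-\mu)} .$$

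These are the coefficients of [RM] in our time unit. Stability means $\eta\le2(1+\mu)$ for HB and $\eta\le2(1+\mu)/(1+2\mu)$ for NAG. For large $h$, their best constant tunings therefore have lags $h^2/4$ and $(3/4+o(1))h^2$, respectively.

**Diagonal linear networks.** Let $\beta=(u,v)$ and $\theta=u\odot u-v\odot v\in\mathbb R^d$, with $u_0,v_0>0$ and $\xi=u_0\odot v_0$. The data matrix $X$ has full row rank. GF converges to the unique point of the form

$$u=u_0\odot e^{X^T\zeta},\qquad v=v_0\odot e^{-X^T\zeta},\qquad X\theta=y \tag{2}$$

(Woodworth et al., 2020; Azulay et al., 2021). We call its predictor $\theta^{\rm GF}$. It does not depend on the weights given to the samples.

**Ill-conditioned regression.** Split the samples into two nonempty groups $(X_1,y_1)$ and $(X_2,y_2)$, and let

$$L_\varepsilon=\tfrac12\|r_1\|^2+\tfrac\varepsilon2\|r_2\|^2,\qquad r_i=X_i\theta-y_i .$$

The condition number is $\kappa\asymp1/\varepsilon$. The first group limits the learning rate, and the second determines the training time.

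Let $J_i=\partial r_i/\partial\beta$, let $\Pi$ be the orthogonal projector onto $\ker J_1$, and let $\sigma=(J_1J_1^T)^{-1}J_1J_2^Tr_2$. The *slow flow* $\beta(t)$, started at $\beta_0$, solves $\dot\beta=F(\beta):=-\Pi J_2^Tr_2$. Equivalently,

$$\dot u=-2G\odot u,\qquad \dot v=2G\odot v,\qquad G=X_2^Tr_2-X_1^T\sigma .$$

It converges exponentially inside the positive orthant (Appendix B). Set $\phi=8\int_0^\infty G\odot G\,dt$.

**Assumption 1.** *We have $r_1(\beta_0)=0$ and $r_2(\beta_0)\neq0$, and $\|J_1J_1^T\|<1$ on the closure of the slow trajectory.*

The first condition starts training at the beginning of its slow phase. The last is a normalization, since rescaling $(X_1,y_1)$ does not change the slow flow.

## 3 THE PRICE OF ACCELERATION FOR DIAGONAL LINEAR NETS

### 3.1 IMPLICIT BIAS OF METHODS WITH MEMORY

**Theorem 1** (The lag determines the bias). *Fix a stable method and suppose Assumption 1 holds. For all small $\varepsilon$, its iterates on $L_\varepsilon$ converge to an interpolator, and*

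$$u_\infty\odot v_\infty=\xi\odot e^{-\varepsilon\alpha\phi+o(\varepsilon)},\qquad \theta_\infty=\theta^{\rm GF}+\varepsilon\alpha\Delta+o(\varepsilon).$$

*Here*

$$\Delta=-\big(I-WX^T(XWX^T)^{-1}X\big)(\phi\odot\theta^{\rm GF}),\qquad W=\operatorname{diag}\sqrt{(\theta^{\rm GF})^2+4\xi^2}.$$

*If $T_\varepsilon$ is the first iteration at which $\|r_2\|$ has halved, and $t_*$ is the halving time of the slow flow, then $\varepsilon hT_\varepsilon\to t_*$.*

**Remark.** The quantities $\phi$, $\Delta$ and $t_*$ do not depend on the method. So (Q) asks for the smallest $|\alpha|$ at a given $h$. Appendix B includes an example with $\Delta\ne0$.

### 3.2 THE SMALLEST LAG AT A GIVEN SPEED

For $0<h\le2$, let $\alpha_*(h)=h/2$. For $h>2$, choose $s,q\in(0,1)$ satisfying

$$\operatorname{artanh}s=sq\operatorname{artanh}q,\qquad h=\frac{1-q^2s^2}{s(1-q^2)}, \tag{3}$$

and put

$$\alpha_*(h)=\frac{2hs+s^2-1}{4s^2}.$$

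The proof shows that such a pair exists and that the value does not depend on its choice.

**Theorem 2** (Exact frontier). *For every $h>0$, the infimum of $\alpha$ over stable HB schedules of speed $h$ with all $\mu_k\ge0$ equals $\alpha_*(h)$. It is approached by schedules with $\mu_k\equiv0$. The bound $\alpha\ge\alpha_*(h)$ also holds for stable NAG with constant $\eta$ and any periodic $\mu_k\ge0$. As $h\to\infty$,*

$$\frac{\alpha_*(h)}{h^2}\longrightarrow\frac{1-q_0^4}{4}\approx0.1293,\qquad\text{where } q_0\operatorname{artanh}q_0=1 .$$

**Remark.** At high speed, scheduling can reduce the lag of constant HB by a factor approaching $1/(1-q_0^4)\approx1.93$, and no more. In the optimal step distribution, a fraction $qs$ of the steps have the single long length $h/s$. The others fill $[1,s^{-2}]$.

More elaborate memory does not change the exponent.

**Theorem 3** (Nonnegative memory). *Every stable nonnegative method has $\alpha\ge h^2/(8e)$. If its coefficients are constant, then $\alpha\ge h^2/8$.*

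Combining Theorems 1 and 3 gives the trade-off in terms of training time.

**Corollary 1.** *Under Assumption 1, every stable nonnegative method satisfies*

$$\lim_{\varepsilon\to0}\ \varepsilon T_\varepsilon^2\,\|\theta_\infty-\theta^{\rm GF}\|=\frac{\alpha}{h^2}\,t_*^2\|\Delta\|\ \ge\ \frac{t_*^2\|\Delta\|}{8e}.$$

### 3.3 EFFECTS OF NEGATIVE MOMENTUM AND APERIODIC SCHEDULES

The sign condition cannot be dropped.

**Proposition 1** (One negative step suffices). *For every $h>0$, there is a stable HB schedule with speed $h$ and $\alpha=0$. Its momentum factor is zero except at one step per period, where it equals $-2$.*

Next we remove periodicity and the limit $\varepsilon\to0$. Let $P_T(\lambda)$ be the $T$-th iterate on the loss $\lambda\beta^2/2$ from $\beta_0=1$, and let $M_T=\max_{[0,1]}|P_T|\ge1$. These definitions, like that of $t_T$, make sense for any sequence of coefficients.

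**Theorem 4** (Non-asymptotic mitigation). *Run HB on a diagonal linear network with any differentiable loss $L(\theta)$ and any sequences $\eta_k>0$, $\mu_k\ge0$. Suppose that a coordinate $j$ satisfies*

$$0<\gamma\le-2\partial_{\theta_j}L(\theta_k)\le\Gamma\qquad(0\le k<T),$$

*where $T\ge1$, and let $D=\log(u_{T,j}/u_{0,j})$. If $u_j$ and $v_j$ remain positive through step $N\ge T$, then*

$$\log\frac{\xi_j}{u_{N,j}v_{N,j}}\ \ge\ \frac{4(\gamma D/\Gamma)^3}{27\,(2T\sqrt\gamma+\log M_T)^2}.$$

**Remark.** If the first $T$ steps amplify no curvature in $[0,1]$, then $M_T=1$. For $\gamma\asymp\Gamma\asymp1/\kappa$ and $D\asymp1$, the bound is again of order $\kappa/T^2$. Later training cannot undo this mitigation while the weights stay positive.

## 4 CONCLUSION

For stable methods with nonnegative memory, initialization mitigation is a necessary consequence of acceleration, and its least possible size grows quadratically with the speed. We found the exact trade-off for HB schedules and showed that negative momentum avoids it. Whether the mitigation helps generalization depends on the data through $\Delta$. The best asymptotic constant over all nonnegative methods remains open: it lies between $1/(8e)$ and $(1-q_0^4)/4$.

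# APPENDIX

Appendix A collects properties of $P_T$. Appendices B, C and D prove Theorems 1, 2 and 3. Appendix E proves the results of Section 3.3.

## DETAILED COMPARISON TO RELATED WORKS

**Comparison to Jeltsch & Nevanlinna (1982) and Repnikov et al. (2020).** For a constant-coefficient method, $\alpha/h$ is the classical error constant. Jeltsch and Nevanlinna show that long real stability intervals force large error constants for explicit multistep methods, with bounds depending on the number of steps. Under nonnegativity, our bounds are uniform in both the memory length and the period, and Theorem 2 is exact. The first-order methods of Repnikov et al. have $\alpha=h^2/6+1/3$ in our normalization.

**Comparison to Abdulle & Medovikov (2001).** Second-order integrators with long stability intervals are classical. Proposition 1 borrows their idea of multiplying a real-rooted polynomial by one quadratic with complex roots. We realize it as an HB schedule.

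**Comparison to Papazov et al. (2024) and Cattaneo & Shigida (2025).** Identity (10) below is a variable-coefficient version of the discrete balancedness formula of Papazov et al. The expansion of the memory in Appendix B follows the idea of Cattaneo and Shigida. Here it is carried to infinite time in the presence of curvatures of order one.

## A PROPERTIES OF $P_T$

We have $P_0=1$ and $P_{k+1}=P_k-\lambda\sum_iw_{k,i}P_i$, so $\deg P_T\le T$.

**Property 1:** $\log P_T(\lambda)=-t_T\lambda-S_T\lambda^2+O(\lambda^3)$.

*Proof.* The recursion gives $P_T=1-t_T\lambda+\lambda^2\sum_{k<T}\sum_iw_{k,i}t_i+O(\lambda^3)$. Take logarithms and use $t_T^2/2=\sum_{k<T}(\delta_kt_k+\delta_k^2/2)$. $\square$

**Property 2:** For $\gamma>0$, $|P_T(-\gamma)|\le M_Te^{2T\sqrt\gamma}$. For a stable method, $\log M_T=o(T)$.

*Proof.* The extremal property of Chebyshev polynomials bounds $|P_T(-\gamma)|$ by $M_T\cosh(T\operatorname{arcosh}(1+2\gamma))$, and $\operatorname{arcosh}(1+2\gamma)\le2\sqrt\gamma$. For a stable method, the period matrices for $\lambda\in[0,1]$ are uniformly bounded and have spectral radius at most 1. By Schur triangularization, their powers grow at most polynomially, uniformly in $\lambda$. $\square$

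**Property 3:** For HB with $\mu_k\ge0$, and for NAG with constant $\eta$ and $\mu_k\ge0$, we have $P_T=\prod_{i=1}^T(1-\lambda/x_i)$ with all $x_i>0$. Consequently,

$$\sum_ix_i^{-1}=t_T,\qquad\sum_ix_i^{-2}=2S_T. \tag{4}$$

*Proof.* For HB, $P_1=1-\eta_0\lambda$ and $P_{k+1}=(1+\mu_k-\eta_k\lambda)P_k-\mu_kP_{k-1}$. Up to a constant, $P_T$ is the characteristic polynomial of a real symmetric tridiagonal matrix with off-diagonal entries $\sqrt{\mu_k/(\eta_k\eta_{k-1})}$. Its roots are therefore real.

For NAG, write $z^2=1-\eta\lambda$. Then $z^2P_k=z^{k+1}Q_{k+1}(z)$, where $Q_0=1$, $Q_1=z$ and $Q_{k+1}=(1+\mu_k)zQ_k-\mu_kQ_{k-1}$. By the same argument each $Q_k$ has real roots, and hence so does $P_T$.

In both cases $\deg P_T=T$, and nonnegativity of the weights gives $P_T\ge1$ on $(-\infty,0]$. Property 1 now gives (4). $\square$

## B PROOF OF THEOREM 1

We first control the slow flow, then show that the iterates track it, and finally sum the changes of $\log u$ and $\log v$. Constants do not depend on $\varepsilon$.

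**The slow flow.** It conserves $u\odot v$, so $u^2+v^2\ge2\xi$. The full Jacobian $J$ satisfies $JJ^T=4X\operatorname{diag}(u^2+v^2)X^T\succeq cI$, and its Schur complement satisfies $J_2\Pi J_2^T\succeq cI$. Hence

$$\frac{d}{dt}\|r_2\|=-\frac{\|F\|^2}{\|r_2\|}\le-\sqrt c\,\|F\|\le-c\|r_2\| .$$

The trajectory has finite length and converges exponentially. Its closure is compact and lies in the positive orthant. Fix a compact neighborhood $\mathcal K$ of this closure, in the positive orthant, on which $\|J_1J_1^T\|<1$.

**Tracking.** Put $z=r_1+\varepsilon\sigma$, so that $\nabla_\beta L_\varepsilon=J_1^Tz-\varepsilon F$. Let $\pi_k$ be the periodic solution of $\pi_{k+1}=\mathbf A_k\pi_k+\mathbf b_k$. The period average of $\mathbf c_k^T\pi_{k+1}$ is $h$. Define

$$\tilde p_k=p_k+\varepsilon\pi_kF(\beta_k),\qquad Y_k=(z(\beta_k),\tilde p_k).$$

By Assumption 1, $Y_0=O(\varepsilon)$. With $\hat p_k=\mathbf A_k\tilde p_k+\mathbf b_kJ_1^Tz(\beta_k)$, the update is

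$$\beta_{k+1}-\beta_k=\varepsilon(\mathbf c_k^T\pi_{k+1})F(\beta_k)-\mathbf c_k^T\hat p_k=O(\|Y_k\|+\varepsilon\|r_2\|).$$

Since $J_1F=0$, Taylor expansion gives

$$Y_{k+1}=\big(z(\beta_k)-J_1\mathbf c_k^T\hat p_k,\ \hat p_k\big)+O\big((\varepsilon+\|Y_k\|)(\|Y_k\|+\varepsilon\|r_2\|)\big).$$

Freeze $\beta\in\mathcal K$ and decompose this linear map using the singular vectors of $J_1$. On $\ker J_1$ it acts by $\mathbf A_k$. On a direction with singular value $\sqrt\lambda$, it is conjugate to the method on $\lambda\beta^2/2$, with $\lambda\in(0,1)$. Its period product thus has spectral radius below 1. By compactness and Schur triangularization, there is a multiple $n$ of the period for which the $n$-step product has norm at most $1/4$ throughout $\mathcal K$.

Consider a block of $n$ steps, and mark its final values with primes. Suppose it starts in a fixed smaller neighborhood of the slow trajectory, with $\|Y\|\le\sqrt\varepsilon$. Then, for small $\varepsilon$,

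$$\begin{aligned}
\|Y'\|&\le\tfrac12\|Y\|+C\varepsilon^2\|r_2\|,\\
\beta'&=\beta+\varepsilon hnF(\beta)+O(\|Y\|+\varepsilon^2\|r_2\|),\\
\|r_2'\|&\le(1-c\varepsilon)\|r_2\|+C\|Y\| .
\end{aligned}\tag{5}$$

The last line uses $J_2F=-J_2\Pi J_2^Tr_2$. The quantity $\|r_2\|+4C\|Y\|$ therefore contracts by a factor $1-c\varepsilon/2$ per block. As long as (5) applies,

$$\|r_2(\beta_k)\|\le Ce^{-c\varepsilon k},\qquad \|Y_k\|\le C\varepsilon e^{-ck}+C\varepsilon^2e^{-c\varepsilon k}. \tag{6}$$

The middle line of (5) is then an Euler scheme for the slow flow with total perturbation $O(\varepsilon)$. Gronwall's inequality gives $\|\beta_k-\beta(\varepsilon hk)\|\le C_R\varepsilon$ for $\varepsilon k\le R$. By (6), all later steps have total length at most $Ce^{-cR}+C\varepsilon$.

Choosing $R$ large and then $\varepsilon$ small shows inductively that (5) applies forever. The iterates thus converge to an interpolator. Since $\|r_2\|$ decreases strictly along the slow flow, $\varepsilon hT_\varepsilon\to t_*$.

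**Summing the logarithms.** Fix a coordinate $j$ and omit its index from $u,v$. Let

$$g_k=2\partial_{\theta_j}L_\varepsilon(\theta_k)=2\big(\varepsilon G(\beta_k)+X_1^Tz(\beta_k)\big)_j,\qquad E_k=\varepsilon e^{-c\varepsilon k}.$$

Tracking and (6) give

$$|g_k|\le CE_k,\qquad\sum_k|g_{k+1}-g_k|=O(\varepsilon),\qquad h\sum_kg_k^2=\tfrac12\varepsilon\phi_j+o(\varepsilon). \tag{7}$$

Put $a_k=\sum_iw_{k,i}g_i$. We have $u_{k+1}=u_k-\sum_iw_{k,i}g_iu_i$, and $u_k$ is bounded above and away from zero. It follows successively that $u_{k+1}-u_k=O(E_k)$, that $u_{k+1}/u_k=1-a_k+O(E_k^2)$, and that

$$\frac{u_i}{u_k}=1+\sum_{l=i}^{k-1}a_l+O\big((k-i+1)^2E_i^2\big).$$

Substituting this into the update and using the decay of $w_{k,i}$,

$$\log\frac{u_{k+1}}{u_k}=-a_k-H_k+O(E_k^3),\qquad H_k=\frac{a_k^2}{2}+\sum_iw_{k,i}g_i\sum_{l=i}^{k-1}a_l .$$

The quadratic form $H_k$ has coefficients summing to $s_k$. Its coefficient of $g_ig_l$ decays exponentially in $k-i$ and $k-l$. Replacing every $g_i$ by $g_k$ therefore changes $\sum_kH_k$ by at most $C\max_k|g_k|\sum_k|g_{k+1}-g_k|=O(\varepsilon^2)$.

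The partial sums of $s_k-\alpha h$ are bounded. Summation by parts and (7) give

$$\sum_kH_k=\alpha h\sum_kg_k^2+O(\varepsilon^2)=\tfrac12\varepsilon\alpha\phi_j+o(\varepsilon).$$

For $v$, replace $g_k$ by $-g_k$. As $j$ varies, the sums $\sum_ka_k$ form a vector in the row space of $X$. Hence the limit satisfies (2), with $u_0$ and $v_0$ each multiplied by $e^{-\varepsilon\alpha\phi/2+o(\varepsilon)}$. This proves the formula for $u_\infty\odot v_\infty$.

Finally, the equation for $\zeta$ in (2) has a unique solution and invertible Jacobian $2XWX^T$. The implicit function theorem gives

$$\theta_\infty-\theta^{\rm GF}=-\varepsilon\alpha\,\phi\odot\theta^{\rm GF}+2WX^T\zeta'+o(\varepsilon)$$

for some $\zeta'=O(\varepsilon)$. Solving $X(\theta_\infty-\theta^{\rm GF})=0$ for $\zeta'$ yields $\Delta$. $\square$

**An example.** Take $X_1=(0,0,1)$, $y_1=0$, $X_2=(1,2,0)$, $y_2=1$, and all initial weights equal to $1/4$. Assumption 1 holds, and $\phi$ is a positive multiple of $(1,4,0)$. The vector $W^{-1}(\phi\odot\theta^{\rm GF})$ is proportional to $(\tanh2\zeta,\,4\tanh4\zeta,\,0)$ with $\zeta>0$. It is not in the row space of $X$, so $\Delta\ne0$.

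## C PROOF OF THEOREM 2

By (4) and Cauchy–Schwarz, $\alpha\ge h/2$. For $h\le2$, constant-step GD attains this bound. Assume from now on that $h>2$.

For a probability measure $\nu$ of roots, put

$$U_\nu(\lambda)=\int\log|1-\lambda/x|\,d\nu(x).$$

We construct a measure with $U_\nu\le0$ on $[0,1]$, certify its optimality by duality, and approximate it by schedules.

### C.1 THE PARAMETERS

The function $q\operatorname{artanh}q$ increases from 0 to $\infty$. The first equation of (3) thus defines a continuous function $q(s)>s$.

As $s\to0$, we have $q\to q_0$ and $hs\to1/(1-q_0^2)$. As $s\to1$,

$$0<\operatorname{artanh}q-\operatorname{artanh}s\le(s^{-2}-1)\operatorname{artanh}s\to0 .$$

Hence $(1-q)/(1-s)\to1$, and $h=s^{-1}[1+q^2(1-s^2)/(1-q^2)]\to2$.

So every $h>2$ occurs, and $h\to\infty$ forces $s\to0$. In that limit,

$$\frac{\alpha_*(h)}{h^2}=\frac{2hs+s^2-1}{4(hs)^2}\to\frac{1-q_0^4}{4}.$$

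### C.2 THE EXTREMAL MEASURE

Let $I=[s^2,1]$, $m=qs$ and $a=s/h\in(0,s^2)$. On $\mathbb C\setminus I$, define

$$\chi(\lambda)=\sqrt{\frac{s^2-\lambda}{1-\lambda}},\qquad\chi(\infty)=1,\qquad \mathcal C(\lambda)=\frac{\chi(\lambda)}{a-\lambda}.$$

By (3), $\chi(a)=m$. In the interior of $I$, $\chi(x+i0)=-i\sqrt{(x-s^2)/(1-x)}$. Cauchy's formula gives $\mathcal C(\lambda)=\int(x-\lambda)^{-1}d\nu_*(x)$, where

$$d\nu_*=m\,\delta_a+\frac{\mathbf 1_I(x)}{\pi(x-a)}\sqrt{\frac{x-s^2}{1-x}}\,dx$$

and $\delta_a$ is the point mass at $a$. This measure is positive. It has mass 1 because $\mathcal C(\lambda)\sim-1/\lambda$ at infinity. Its moments are

$$\int x^{-1}d\nu_*=\mathcal C(0)=h,\qquad\int x^{-2}d\nu_*=\mathcal C'(0)=h\Big(\frac1a-\frac1{2s^2}+\frac12\Big)=2h\alpha_*(h). \tag{8}$$

We claim that

$$U_{\nu_*}\le0\ \text{ on }[0,1],\qquad U_{\nu_*}=0\ \text{ on }I. \tag{9}$$

On $(0,s^2)\setminus\{a\}$ we have $U_{\nu_*}'=-\mathcal C$. In the variable $\chi$, this reads

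$$\frac{dU_{\nu_*}}{d\chi}=\frac2{1-\chi^2}+\frac{2m^2}{\chi^2-m^2}.$$

Since $U_{\nu_*}-m\log|\lambda-a|$ is smooth across $a$, integration gives

$$U_{\nu_*}=2\operatorname{artanh}\chi-m\log\left|\frac{\chi+m}{\chi-m}\right|$$

on both sides of $a$. The constant of integration is zero because, by (3), the right side vanishes at $\lambda=0$, where $\chi=s$.

The right side also vanishes at $\lambda=s^2$, where $\chi=0$. The potential decreases on $(0,a)$ and increases on $(a,s^2)$, so it is nonpositive there. On $I$ it is continuous, and it is constant because the boundary values of $\mathcal C$ are purely imaginary. This proves (9).

### C.3 THE LOWER BOUND

Let $R(x)=(1-x)\chi(x)$, which is positive for $x<s^2$ and negative for $x>1$. Let $a'\in(a,s^2)$ be the mean of $x$ under the positive integrable weight $(x-a)/(x^3R(x))$ on $(a,s^2)$. Define

$$\Phi(x)=-\frac{2s}{aa'}\,\frac{(x-a)(x-a')}{x^3R(x)} .$$

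By the choice of $a'$, $\int_a^{s^2}\Phi=0$.

The function $\Phi$ is analytic off $I\cup\{0\}$, has leading term $-2/x^3$ at zero, and is $O(x^{-2})$ at infinity. Its jump across $I$ defines the finite positive measure

$$d\omega(\lambda)=\frac{2s}{\pi aa'}\,\frac{(\lambda-a)(\lambda-a')}{\lambda^3\sqrt{(\lambda-s^2)(1-\lambda)}}\,d\lambda\quad\text{on } I.$$

By Cauchy's formula, for some real $A$,

$$\Phi(x)=-\frac2{x^3}+\frac A{x^2}+\int\Big(\frac1{x-\lambda}-\frac1x\Big)d\omega(\lambda).$$

The coefficient of $1/x$ is forced by the decay at infinity. Consider

$$f(x)=\frac1{x^2}-\frac Ax+B+\int\log|1-\lambda/x|\,d\omega(\lambda),\qquad x>0 .$$

This function is continuous, and $f'=\Phi$ off $I$. It is constant on $I$, where the boundary values of $\Phi$ are purely imaginary. Choose $B$ so that $f=0$ on $I$. Then $f(a)=0$ as well.

The signs of $\Phi$ on $(0,a)$, $(a,a')$, $(a',s^2)$ and $(1,\infty)$ are $-,+,-,+$. Hence $f\ge0$ on $(0,\infty)$, with equality on the support of $\nu_*$. Integrating against $\nu_*$ and using (8) and (9),

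$$2h\alpha_*(h)-Ah+B=0 .$$

Now take any stable method of speed $h$ covered by Property 3. Summing $f$ over the roots of $P_T$ gives

$$0\le2S_T-At_T+BT+\int\log|P_T|\,d\omega\le2S_T-At_T+BT+\omega(I)\log M_T .$$

Divide by $T$ and use Property 2. We obtain $2h\alpha-Ah+B\ge0$, that is, $\alpha\ge\alpha_*(h)$.

### C.4 SHARPNESS

Let $\nu_*'$ be the measure of C.2 for speed $2h$. For small $\tau>0$, put

$$\nu=(1-2\tau)\nu_*+\tau\nu_*'+\tau\delta_1 .$$

Then $\int x^{-1}d\nu=h+\tau$, and $U_\nu(\lambda)\le\tau\log(1-\lambda)<0$ on $(0,1]$. The support of $\nu$ lies in some interval $[a_0,1]$ with $a_0>0$.

Choose empirical measures $\nu_T$ of $T$ points $x_i\in[a_0,1]$ converging weakly to $\nu$. We claim that $U_{\nu_T}<0$ on $(0,1]$ for large $T$. On $(0,a_0]$, every factor $1-\lambda/x_i$ lies in $[0,1)$, so the claim holds there.

If it failed on $[a_0,1]$, we could find a subsequence with $\lambda_T\to\lambda$ and $U_{\nu_T}(\lambda_T)\ge0$. The kernel $\max\{\log|1-\lambda/x|,-K\}$ is jointly continuous. Passing to the limit with this kernel and then letting $K\to\infty$ would give $U_\nu(\lambda)\ge0$, a contradiction.

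GD cycling through the steps $1/x_i$ is therefore stable, and its speed exceeds $h$ for large $T$. Scale all steps down so that the speed is exactly $h$, which preserves stability. By (4) and (8), the lag tends to $\alpha_*(h)$ as $T\to\infty$ and then $\tau\to0$. $\square$

## D PROOF OF THEOREM 3

**Periodic coefficients.** Fix $\gamma>0$. The sequence $P_k(-\gamma)$ is nondecreasing. Interpolate it linearly to a function $V$ on $[0,t_T]$ with $V(t_k)=P_k(-\gamma)$. Steps with $\delta_k=0$ change neither quantity and can be ignored. On $(t_k,t_{k+1})$,

$$V'(t)=\gamma\sum_i\frac{w_{k,i}}{\delta_k}V(t_i)\le\gamma V(t).$$

Thus $V(t_i)/V(t)\ge e^{-\gamma(t-t_i)}$. Jensen's inequality gives

$$\log P_T(-\gamma)\ge\gamma\sum_{k<T}\sum_i\frac{w_{k,i}}{\delta_k}\int_{t_k}^{t_{k+1}}e^{-\gamma(t-t_i)}dt\ge\gamma t_Te^{-\gamma S_T/t_T}.$$

By Property 2, $h\gamma e^{-\gamma\alpha}\le2\sqrt\gamma$ for every $\gamma>0$. This forces $\alpha>0$. Taking $\gamma=1/(2\alpha)$ gives $\alpha\ge h^2/(8e)$.

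**Constant coefficients.** Write $w_{k,i}=w_{k-i}$ and $\Sigma_n=\sum_{l<n}w_l\le h$. Then

$$\alpha=\frac h2+\sum_llw_l=\frac h2+\sum_{n\ge1}(h-\Sigma_n).$$

Let $\Sigma(z)=\sum_{n\ge1}\Sigma_nz^n$. For $|z|<1$ and $\lambda\in(0,1)$, stability and the recursion give

$$(1-z)\big(1+\lambda\Sigma(z)\big)\sum_kP_k(\lambda)z^k=1 .$$

So $1+\Sigma$ omits $(-\infty,0)$, and it also omits 0 by the open mapping theorem. Its principal square root has positive real part and value 1 at the origin.

By Carathéodory's lemma, the other Taylor coefficients of such a function have modulus at most 2. Squaring gives the classical Littlewood–Rogosinski bound $\Sigma_n\le4n$. Since the trapezoidal rule overestimates the integral of a convex function,

$$\alpha\ge\frac h2+\sum_{n\ge1}(h-4n)_+\ge\int_0^\infty(h-4x)_+\,dx=\frac{h^2}8 .\qquad\square$$

## E PROOFS FOR SECTION 3.3

### E.1 PROOF OF PROPOSITION 1

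For $n\ge2$, let $x_i=\sin^2(i\pi/n)$ for $1\le i<n$. With $\lambda=\sin^2\vartheta$, the Fejér polynomial is

$$Q(\lambda)=\prod_{i=1}^{n-1}(1-\lambda/x_i)=\frac{\sin^2n\vartheta}{n^2\sin^2\vartheta}.$$

We have $\sum_ix_i^{-1}=(n^2-1)/3$ and $x_i\ge4/n^2$. Hence $S:=\sum_ix_i^{-2}\le n^4/12$.

In each period, take every step $1/x_i$ twice with zero momentum. Then take two steps with learning rate $\sqrt S$, the first with momentum 0 and the second with momentum $-2$. The next step discards the buffer, so a period multiplies the scalar iterate by

$$P(\lambda)=Q(\lambda)^2(1+S\lambda^2).$$

The quadratic term of $\log P$ vanishes. By Property 1, $\alpha=0$ and the speed is $(n^2-1)/(3n)$.

For $0<\lambda\le2/n^2$, the inequality $\log(1-x)\le-x-x^2/2$ gives $\log P\le-2\lambda\sum_ix_i^{-1}<0$. For $2/n^2\le\lambda\le1$, the bound $0\le Q\le1/(n^2\lambda)$ gives $0\le P\le1/4+1/12$. The schedule is therefore stable. Choose $n$ large and scale the learning rates down to obtain speed $h$. $\square$

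### E.2 PROOF OF THEOREM 4

**An exact identity.** Omit the index $j$. Put $g_k=-2\partial_{\theta_j}L(\theta_k)$, $\rho_k=u_{k+1}/u_k$ and $\rho_{-1}=1$. The HB update is

$$\rho_k-1=\mu_k(1-1/\rho_{k-1})+\eta_kg_k .$$

Define $a^N_{N-1}=1$ and $a^N_{k-1}=1+\mu_ka^N_k$. Multiplying the update by $a_k^N$ and summing gives

$$\log\frac{u_N}{u_0}=\sum_{k<N}a^N_k\eta_kg_k-\sum_{k<N}\Psi(a^N_k,\rho_k), \tag{10}$$

where

$$\Psi(a,\rho)=\rho-1-\log\rho+(a-1)(\rho+\rho^{-1}-2).$$

For $a\ge1$ and $\rho>0$, this function is nonnegative and nondecreasing in $a$. It is also nondecreasing in $\rho$ on $[1,\infty)$. The identity for $v$ has $-g_k$ in place of $g_k$. Adding the two identities,

$$\log\frac{\xi}{u_Nv_N}\ge\sum_{k<T}\Psi(a_k^N,\rho_k).$$

**Comparison with a constant gradient.** The update for $\rho_k$ is monotone in $\rho_{k-1}$ and $g_k$. For $k<T$, it follows that

$$1\le\frac{P_{k+1}(-\gamma)}{P_k(-\gamma)}\le\rho_k\le\frac{P_{k+1}(-\Gamma)}{P_k(-\Gamma)} .$$

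Also $a_k^N\ge a_k^T$ and $\sum_{k<T}a_k^T\eta_k=t_T$. Applying (10) with horizon $T$ and constant gradient $\gamma$ therefore gives

$$\log\frac\xi{u_Nv_N}\ge\mathcal M(\gamma):=\gamma t_T-\log P_T(-\gamma)=\sum_i\psi(\gamma/x_i).$$

Here $\psi(x)=x-\log(1+x)$, and the $x_i$ are the roots from Property 3.

**Using the growth bound.** Let $D'=\gamma D/\Gamma>0$ and $B=2T\sqrt\gamma+\log M_T$. By Property 3, $\gamma\mapsto\log P_T(-\gamma)$ is concave and vanishes at zero. Since $D\le\log P_T(-\Gamma)$, this and Property 2 give

$$D'\le\log P_T(-\gamma)\le\min\{\gamma t_T,B\}.$$

The ratio $\psi(x)/x^2=\int_0^1t(1+xt)^{-1}dt$ is decreasing. For every $K\ge1$, Property 2 thus yields

$$\mathcal M(\gamma)\ge K^{-2}\mathcal M(K\gamma)\ge K^{-2}\big(KD'-\sqrt K\,B\big).$$

Taking $K=(3B/(2D'))^2\ge1$ gives $\mathcal M(\gamma)\ge4D'^3/(27B^2)$, as claimed. $\square$
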